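\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathcal C}

\title{Beyond the Majorization Condition:\\
Termination of Successive Difference Substitution\\
Is Undecidable for Suitable Fixed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Yao proved that a majorization condition on monomials is necessary for
positive termination of the general successive difference substitution algorithm
(KSDS). We show that, for an explicit class of rational substitution matrices of
order $n\ge12$, no effectively testable necessary condition is sufficient. For
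each such matrix and each degree $d\ge14$, positive termination is undecidable,
even for nonnegative forms that satisfy the majorization condition after every
sequence of substitutions. The class does not contain the matrices of SDS and
NEWTSDS.
\end{abstract}

\section{Introduction}

Successive difference substitution tries to prove that a form is nonnegative on
$\R^n_+$ by changing variables until no negative coefficient is left. Its general
version, KSDS, uses the row permutations of a matrix
$$
K_n=\begin{pmatrix}
q_1&q_2&\cdots&q_n\\
&q_2&\cdots&q_n\\
&&\ddots&\vdots\\
0&&&q_n
\end{pmatrix}
$$
with positive \emph{weights} $q_i$. Yang's algorithm SDS \cite{Yang,YangYao} is the
case $q_i=1$, and Yao's algorithm NEWTSDS \cite{Yao} is the case $q_i=1/i$. Yao
proved that NEWTSDS stops on positive definite forms and on forms that take a
negative value on $\R^n_+$. Hou and Shao \cite{HouShao} bounded the number of
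rounds in both cases for integral forms. Nonnegative forms with zeros are harder.
Sloth \cite{Sloth} gave one that no simplicial subdivision certifies. For the
related method of P\'olya, the forms that can be certified were completely
characterized by Castle, Powers and Reznick \cite{CPR}.

For arbitrary weights, Xu and Yao \cite{XuYao} proved that KSDS can terminate
positively on $f$ only if $f$ satisfies the \emph{majorization condition}: however
the variables are ordered, each negative term of $f$ is majorized by some positive
term. They asked for a condition that is also sufficient. One could try to impose
the majorization condition on all \emph{descendants} of $f$, that is, on all forms
obtained from $f$ by finitely many of the substitutions. We prove that for suitable
weights this is not enough, and neither is any other effective strengthening.

\medskip\noindent
\textbf{Main result.} Fix $n\ge12$ and $d\ge14$, and take the weights
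\begin{equation}\label{weights}
(q_{3j+1},q_{3j+2},q_{3j+3})=100^{-j}(1,2,1)\quad(0\le j\le3),\qquad
q_{i}=100^{9-i}\quad(i>12).
\end{equation}
From any Turing machine one can compute an integral form $f$ of degree $d$,
nonnegative on $\R^n_+$, such that $f$ and all its descendants satisfy the
majorization condition, and KSDS terminates positively on $f$ if and only if the
machine halts.

\medskip
The same holds for all rational weights that are admissible with at least four
heads (Definition~\ref{admissible}). For these weights, the question of Xu and Yao
has no algorithmic answer, and the number of rounds needed for positive
termination has no computable bound. The weights of SDS and NEWTSDS are not
covered.

The proof has two parts. First we find the exact termination condition for a
family of forms $f_Q$: the polynomial $Q$ must be positive on a power of a fixed
Cantor set. This set is the set of maximum points of the Takagi function, found by
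Kahane \cite{Kahane} (see also \cite{AK}), and his theorem suggested the
construction. Then we prove that polynomial equations on this set are undecidable,
by a reduction from Berger's domino problem \cite{Berger}. The closest results we
know are those of Dube \cite{Dube} and of Jolivet and Kari \cite{JK} on
undecidable properties of self-affine sets. There the fractal is the input, whereas
ours is fixed. We borrow the use of digit masks and the packing of several
unknowns into one number from work on Hilbert's tenth problem \cite{JM,MR}.

Section~2 recalls the algorithm. Section~3 extends the majorization argument to
blocks of variables and proves the criterion for $f_Q$. Section~4 treats equations
on the Cantor set and proves the main result. Section~5 lists some remaining
questions.

\section{The algorithm KSDS and its branches}

Let $X=(x_1,\dots,x_n)^T$. For $\sigma\in S_n$, let $P_\sigma$ be the matrix whose
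$k$th column is the $\sigma(k)$th unit vector, and put $B_\sigma=P_\sigma K_n$.
If a matrix has columns $v_1,\dots,v_n$, then multiplying it on the right by
$B_\sigma$ gives the columns
\begin{equation}\label{step}
q_ks_k,\qquad\text{where } s_k=v_{\sigma(1)}+\dots+v_{\sigma(k)}\quad(1\le k\le n).
\end{equation}

\begin{definition}[\cite{Yao}]
A form $f$ is \emph{trivially positive} if it has no negative coefficient, and
\emph{trivially negative} if $f(1,\dots,1)<0$.
\end{definition}

KSDS keeps a list of forms, which at first contains only the input. In each round
it replaces every listed form $h$ by the forms $h(B_\sigma X)$, $\sigma\in S_n$,
and deletes the trivially positive ones. It \emph{terminates positively} if the
list becomes empty, and \emph{terminates negatively} if a trivially negative form
appears. The latter cannot happen when the input is nonnegative on $\R^n_+$.

\begin{definition}
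A \emph{branch} is a sequence $\sigma_1,\sigma_2,\dots$ in $S_n$. Given a branch,
put $M_t=B_{\sigma_1}\cdots B_{\sigma_t}$ for $t\ge0$. We write $f\ge_t h$ if
$(f-h)(M_tX)$ is trivially positive, and $|f|\le_t h$ if $-h\le_t f\le_t h$. The
branch \emph{closes} for $f$ if $f\ge_t0$ for some $t$.
\end{definition}

An inequality that holds at time $t$ holds at all later times. Inequalities may be
added, and may be multiplied by any form $h\ge_t0$. For a linear form $h$, the
relation $h\ge_t0$ says that $h$ is nonnegative on every column of $M_t$.

\begin{lemma}\label{konig}
KSDS terminates positively on $f$ if and only if every branch closes for $f$.
\end{lemma}

\begin{proof}
Necessity is clear. If every branch closes, then by K\"onig's lemma all branches
close by a common time $t$. The cone $B_\sigma\R^n_+$ is given by
$x_{\sigma(1)}\ge\dots\ge x_{\sigma(n)}\ge0$, so the cones $M_t\R^n_+$ cover
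$\R^n_+$. Hence $f\ge0$ on $\R^n_+$, no trivially negative form appears, and the
list becomes empty.
\end{proof}

\section{Majorization on blocks and an exact criterion for a family of forms}

\begin{definition}
Let $\alpha,\beta\in\mathbb N^k$ have the same sum. We say that $\alpha$
\emph{majorizes} $\beta$ if $\alpha_1+\dots+\alpha_i\ge\beta_1+\dots+\beta_i$ for
all $i$. If the variables are split into $k$ consecutive blocks, the \emph{block
degree} of a monomial is the vector of its degrees in these blocks.
\end{definition}

With blocks of size one we obtain the order on monomials used in the majorization
condition. The next lemma is the argument of \cite[Theorem 1]{XuYao}, applied to
blocks.

\begin{lemma}\label{block}
Let $f_\alpha$ be the part of $f$ of block degree $\alpha$, and suppose that no
other block degree occurring in $f$ majorizes $\alpha$. Let $M$ be block upper
triangular, with block diagonal part $D$. Then the part of $f(MX)$ of block degree
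$\alpha$ is $f_\alpha(DX)$.
\end{lemma}

\begin{proof}
Each variable is replaced by a combination of variables from its own block and
from later blocks. Moving a factor to a later block strictly lowers the block
degree in the majorization order. So a term of block degree $\beta$ contributes
only to block degrees majorized by $\beta$, and its contribution to $\beta$ itself
comes from $D$.
\end{proof}

We now specify the weights.

\begin{definition}\label{admissible}
An index $p\le n-2$ is a \emph{head} if
$$q_{p+1}=2q_p,\qquad q_{p+2}=q_p,\qquad q_{p+3}+\dots+q_n\le q_p/21.$$
We then call $\{p,p+1,p+2\}$ a \emph{triple}. The weights are \emph{admissible} if
$q_{p+1}+\dots+q_n\le q_p$ for every index $p$ that is not a head.
\end{definition}

The weights \eqref{weights} are admissible with four heads, because $4/99<1/21$.
For the rest of this section we fix admissible weights. The letters $c$ and $C$
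denote positive constants that depend only on the weights and may change from line
to line. It follows from the definition that different triples are disjoint, and
that
\begin{equation}\label{four}
q_k\ge4q_p\quad\text{if $p$ is a head and $k<p$.}
\end{equation}

Fix a branch and a triple, and call the three variables of the triple $x,y,z$. Put
$$\mu=y+z,\qquad \ell=3x-4\mu,\qquad e=(1,0,0)^T.$$

\begin{definition}
The \emph{state} at time $t$ is the $3\times n$ matrix formed by the rows $x,y,z$
of $M_t$, taken up to a positive factor. A nonzero column $v$ is \emph{pure} if
$\mu(v)=0$, and \emph{mixed} otherwise. A state with a pure column is
\emph{normalized} if its smallest pure column is $e$. The \emph{deficit} of a
column $v$ is $\ell^-(v)=\max\{-\ell(v),0\}$. For a normalized state, $\nu_\infty$
is the largest deficit and $\nu_1$ is the sum of the deficits.
\end{definition}

The positive factor does not affect inequalities $\ge_t$ between forms of equal
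degree in $x,y,z$. States evolve by \eqref{step}. In particular, a state without a
pure column never regains one.

\begin{definition}
At time $0$, the \emph{main columns} are $(0,1,0)^T$ and $(0,0,1)^T$. Suppose that
the first $t$ steps are regular, and normalize the state at time $t$. The next
step $\sigma$ is \emph{regular} if there is a head $p$ such that $s_p=e$, the
columns with indices $\sigma(p+1)$ and $\sigma(p+2)$ are the main columns, and
$\ell^-(v_{\sigma(p+1)})\ge\ell^-(v_{\sigma(p+2)})$. The new main columns are then
those with indices $p+1$ and $p+2$.
\end{definition}

The head $p$ may depend on $t$, and it need not belong to the fixed triple. Regular
steps trace out the Cantor set
$$E=\Big\{\sum_{i\ge1}\epsilon_i4^{-i}:\ \epsilon_i\in\{1,2\}\Big\}.$$

\begin{lemma}\label{regular}
If the first $t$ steps are regular, the normalized state at time $t$ has the
following properties.
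\begin{enumerate}
\item One pure column is $e$, and the others have the form $\gamma e$ with
$4\le\gamma\le C$.
\item The main columns have $\mu=2^t$. Their values of $\ell$ are $-4,-4$ for even
$t$ and $-2,-5$ for odd $t$. Their values of $z/\mu$ are the endpoints of an
interval $I_t$ of length $2^{-t}$ that meets $E$. These intervals are nested.
\item The deficits of the other columns have sum at most $1/4$. Thus
$\nu_\infty\le5$ and $\nu_1\le33/4$.
\item Every column satisfies $x+\mu\le C2^t$, and $|z-\theta\mu|\le1$ for all
$\theta\in I_t$. Every mixed column satisfies $\mu\ge c2^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction. The case $t=0$ is clear, with $I_0=[0,1]$. Consider a regular
step from time $t$ with head $p$. The new pure columns are $q_pe$ and possibly
some $q_ke$ with $k<p$. By \eqref{four}, we normalize by dividing by $q_p$, and
property~1 follows.

Let $v,\bar v$ be the old main columns, in the order in which they are added. The
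new ones are
$$2(e+v),\qquad e+v+\bar v.$$
So $\mu$ doubles. Since $\ell(e)=3$, the values $(-4,-4)$ of $\ell$ become
$(-2,-5)$, and the values $(-5,-2)$ become $(-4,-4)$. The first new column has the
same $z/\mu$ as $v$, and the second gives the midpoint of $I_t$. For even $t$,
either half of $I_t$ can be selected in this way. The following regular step must
keep the column of deficit $5$ first, and this column gives the midpoint of $I_t$.
Hence $I_{t+2}$ is the second or the third quarter of $I_t$, and both are possible.
This is the construction of $E$, and property~2 follows.

Call the mixed columns other than the main ones \emph{trailing}. The new trailing
columns are $(q_k/q_p)s_k$ for $k>p+2$, and the factors $q_k/q_p$ have sum at most
$1/21$. Each of these $s_k$ has the summand $e$. So the trailing deficits have sum
at most $(33/4-3)/21=1/4$, which is property~3. Each of these $s_k$ also has the
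summands $v$ and $\bar v$, which gives the lower bound for $\mu$.

Finally, let $\phi$ be $x+\mu$, or $|z-\theta\mu|$ with $\theta\in I_{t+1}$. The
sum of $\phi$ over the new trailing columns is at most $1/21$ of its sum over all
old columns. Over the pure and main columns at time $t$, the first function has
sum at most $C2^t$, and the second has sum $1$. By induction, the sums over the
trailing columns obey the same bounds. This proves property~4.
\end{proof}

The key point is that an irregular step takes effect within a bounded time.

\begin{lemma}\label{irregular}
If the first $t$ steps are regular and step $t+1$ is not, then
$$x\le_{t+5}C\mu\qquad\text{or}\qquad \ell\ge_{t+5}c2^{-t}\mu.$$
\end{lemma}

\begin{proof}
The states at times $t+4$ and $t+5$ are obtained from the normalized state at time
$t$ by multiplying by nonnegative matrices from a finite set. In this scale,
Lemma~\ref{regular} shows that every pure column at time $t+4$ is $\gamma e$ with
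$\gamma\ge c$. It also shows that at time $t+5$ every column has
$x+\mu\le C2^t$, and every mixed column has $\mu\ge c2^t$. If there is no pure
column at time $t+5$, the first alternative follows. So we assume that all states
up to time $t+5$ have a pure column.

Consider any step $\sigma$ between two normalized states, and mark the new state
by primes. Let $p$ be the index of a smallest new pure column. Then $s_p=\gamma e$
with $\gamma\ge1$. The new columns $v'_k$ with $k\le p$ have no deficit, and
\begin{equation}\label{deficit}
\ell^-(v'_k)\le\frac{q_k}{q_p}
\Big(\sum_{i=p+1}^k\ell^-(v_{\sigma(i)})-3\gamma\Big)_+\qquad(k>p),
\end{equation}
where $a_+=\max\{a,0\}$. Whether or not $p$ is a head, admissibility now gives
\begin{equation}\label{recursion}
\begin{aligned}
\nu'_\infty&\le\max\{2(\nu_\infty-3)_+,\ (\nu_1-3)_+\},\\
\nu'_1&\le2(\nu_\infty-3)_++\tfrac{22}{21}(\nu_1-3)_+.
\end{aligned}
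\end{equation}

We claim that the irregular step gives $\nu'_\infty\le4$ and $\nu'_1\le13/2$. We
apply \eqref{deficit} and Lemma~\ref{regular} in three cases.

(a) The index $p$ is not a head. Then $\nu'_1\le\nu_1-3\le21/4$, and column $p+1$
has deficit at most $2$. For $k\ge p+2$ we have $q_k\le q_p/2$. Indeed, if $p+1$
is a head, then $q_k\le2q_{p+1}\le q_p/2$. Otherwise $q_k\le q_{p+1}$ and
$q_{p+1}+q_k\le q_p$. Thus $\nu'_\infty\le21/8$.

(b) We have $\gamma>1$. Since $s_p$ is a sum of pure columns, $\gamma\ge4$. As
$12>33/4$, all new deficits vanish.

(c) The index $p$ is a head and $\gamma=1$. Let $a,b$ be the deficits of
$v_{\sigma(p+1)}$ and $v_{\sigma(p+2)}$. If $a\in\{4,5\}$, then the second of
these columns is not main, because the step is irregular. Hence $b\le1/4$, and the
new columns $p+1,p+2$ have deficits at most $4$ and $9/4$. Otherwise $a\le2$ and
$b\le5$, and those deficits are at most $0$ and $4$. In both situations the
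remaining deficits have sum at most $1/4$.

This proves the claim. By \eqref{recursion}, the pair $(\nu_\infty,\nu_1)$ is
bounded at times $t+1,\dots,t+4$ by
$$(4,\tfrac{13}2),\qquad(\tfrac72,\tfrac{17}3),\qquad(\tfrac83,4),\qquad(1,2).$$
In the last step, the first nonzero column added is pure. So every nonzero partial
sum satisfies $\ell(s_k)\ge3-2=1$ in the normalization of time $t+4$. Returning to
the scale of the first paragraph, every nonzero column at time $t+5$ has
$\ell\ge c$ and $\mu\le C2^t$. This gives the second alternative.
\end{proof}

\begin{lemma}\label{penalty}
There are positive integers $\Gamma,\Lambda$, depending only on the weights, such
that $g=\ell^2+\Gamma\mu^2$ has the following property. For every branch and every
triple there is $\theta\in E$ such that:
\begin{enumerate}
\item if all steps are regular, then for all large $t$
$$|z-\theta\mu|\le_tC2^{-t}\mu,\qquad g\ge_t-C2^{-t}x\mu,$$
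and $\theta$ is rational if the branch is eventually periodic;
\item otherwise there is $\delta>0$ such that for all large $t$
$$|z-\theta\mu|\le_t\delta\mu,\qquad \Lambda g\ge_t\delta x\mu.$$
\end{enumerate}
\end{lemma}

\begin{proof}
If the first $t$ steps are regular, Lemma~\ref{regular} gives a constant $C_0$
such that, with $\varepsilon_t=C_02^{-t}$,
\begin{equation}\label{close}
|z-\theta\mu|\le_t\varepsilon_t\mu\quad(\theta\in I_t),\qquad
\ell+\varepsilon_t\mu\ge_t0.
\end{equation}

In the first case, let $\theta$ be the common point of the intervals $I_t$. It lies
in $E$, since $E$ is closed. Squaring the last inequality in \eqref{close} gives
$$\ell^2\ge_t-6\varepsilon_tx\mu+(8\varepsilon_t-\varepsilon_t^2)\mu^2
\ge_t-6\varepsilon_tx\mu$$
once $\varepsilon_t\le8$. Next, record the indices of the main columns that give
the left and right endpoints of $I_t$. This ordered pair and $\sigma_{t+1}$
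determine the next pair, and also the half of $I_t$ that is selected. There are
finitely many pairs. So on an eventually periodic branch, $\theta$ has an
eventually periodic binary expansion.

In the second case, let step $t+1$ be the first irregular one. Choose
$\theta\in E\cap I_t$ and $\delta=\varepsilon_t$. Let $C_1$ and $c_1\le1$ be the
constants of Lemma~\ref{irregular}, and take $\Gamma\ge\max\{25C_1,4\}$. If
$x\le_{t+5}C_1\mu$, then
$$g=9x^2-24x\mu+(16+\Gamma)\mu^2\ge_{t+5}x\mu.$$
If $\ell\ge_{t+5}c_12^{-t}\mu$, then $\ell\ge_{t+5}0$, and
$$g\ge_{t+5}c_12^{-t}\mu(\ell+4\mu)=3c_12^{-t}x\mu.$$
Any integer $\Lambda\ge C_0/c_1$ therefore works.
\end{proof}

Suppose now that there are at least $r$ heads. Choose $r$ triples, rename their
variables $x_j,y_j,z_j$, and define $\mu_j,\ell_j,g_j$ as above. Let
$Q\in\Q[u_1,\dots,u_r]$ have degree at most $d_j$ in $u_j$, where $d_j\ge1$. Let
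$L$ be a positive integer that is at least $\max_jd_j$ times the sum of the
absolute values of the coefficients of $Q$. Put
$\Pi=\prod_{j=1}^rx_j\mu_j^{d_j}$ and
\begin{equation}\label{fQ}
f_Q=\Pi\cdot\bigg(Q\Big(\frac{z_1}{\mu_1},\dots,\frac{z_r}{\mu_r}\Big)
+2L\Lambda\sum_{j=1}^r\frac{g_j}{x_j\mu_j}\bigg).
\end{equation}
All denominators cancel. The form $f_Q$ is homogeneous of degree $d_j+1$ in the
$j$th triple, and we regard it as a form in all $n$ variables.

\begin{theorem}\label{criterion}
Let the weights be admissible with at least $r$ heads.
\begin{enumerate}
\item KSDS terminates positively on $f_Q$ if and only if $Q>0$ on $E^r$.
\item Suppose that $Q\ge0$ on $E^r$ and that $Q$ has no zero in $E^r\cap\Q^r$.
Then every eventually periodic branch closes for $f_Q$. Moreover, $f_Q$ and all
its descendants satisfy the majorization condition.
\end{enumerate}
\end{theorem}

\begin{proof}
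Fix a branch, and apply Lemma~\ref{penalty} to each of the $r$ triples. We obtain
a point $\theta\in E^r$. Let $J$ be the set of those $j$ for which the second case
holds, with constants $\delta_j>0$. For $j\notin J$ put $\delta_j=C2^{-t}$.

In each term of $\Pi\,Q(z_1/\mu_1,\dots,z_r/\mu_r)$, replace the factors $z_j$
coming from $Q$ by $\theta_j\mu_j$, one at a time. Both $z_j$ and $\theta_j\mu_j$
lie between $0$ and $\mu_j$ in the order $\le_t$. So for large $t$ each replacement
changes the term by at most $\delta_j\Pi$ times the absolute value of its
coefficient in $Q$. It follows that
$$\Pi\,Q(z_1/\mu_1,\dots,z_r/\mu_r)\ge_t\Big(Q(\theta)-L\sum_j\delta_j\Big)\Pi.$$
Adding the bounds for the $g_j$, we get for all large $t$
\begin{equation}\label{lower}
f_Q\ge_t\Big(Q(\theta)+L\sum_{j\in J}\delta_j-rL(1+2\Lambda)C2^{-t}\Big)\Pi.
\end{equation}
If $Q>0$ on $E^r$, then every branch closes, and Lemma~\ref{konig} applies.

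Conversely, let $Q(\theta)\le0$ for some $\theta\in E^r$. Take as blocks the $r$
triples and the remaining single indices. Use only permutations that fix
everything except possibly for exchanging the last two indices within some of the
$r$ triples. Then $M_t$ is block upper triangular. By the proof of
Lemma~\ref{regular}, we can choose the exchanges so that, for each $j$, all steps
are regular for the $j$th triple and all its intervals contain $\theta_j$. Up to a
positive factor, the corresponding diagonal block of $M_t$ consists of $e$ and the
two main columns.

Only one block degree occurs in $f_Q$. By Lemma~\ref{block}, the coefficient of
$\prod_jx_jz_j^{d_j}$ in $f_Q(M_tX)$ can be computed from the diagonal blocks.
Take $t$ even, normalize these blocks, and set the new variables $y_j$ equal to
zero. The substitution is then
$$x_j\mapsto x_j+\xi_jz_j,\qquad \mu_j\mapsto2^tz_j,\qquad
z_j\mapsto2^t\vartheta_jz_j,\qquad \ell_j\mapsto3x_j-4z_j,$$
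for some $\xi_j\ge0$ and $\vartheta_j\in[0,1]$ with
$|\vartheta_j-\theta_j|\le2^{-t}$. The coefficient of $x_jz_j^{d_j}$ is $2^{td_j}$
in the image of $x_j\mu_j^{d_j}$, and $-24\cdot2^{t(d_j-1)}$ in the image of
$g_j\mu_j^{d_j-1}$. So the coefficient we want is a positive multiple of
$$Q(\vartheta)-48rL\Lambda2^{-t}\le Q(\theta)+rL2^{-t}-48rL\Lambda2^{-t}<0.$$
This holds for every even $t$, so the branch does not close. Part~1 is proved.

For part~2, consider an eventually periodic branch. If $J$ is empty, then $\theta$
is rational and $Q(\theta)>0$. Otherwise $Q(\theta)\ge0$ and
$\sum_{j\in J}\delta_j>0$. In both cases the branch closes by \eqref{lower}.

Finally, suppose that $h=f_Q(B_{\sigma_1}\cdots B_{\sigma_t}X)$, with $t\ge0$,
violates the majorization condition. Then for some $\sigma$ the form
$h(P_\sigma X)$ has a negative term that no positive term majorizes. Among the
terms majorizing it, choose a maximal one. This term is negative, and no other
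term majorizes it. By Lemma~\ref{block} with blocks of size one, its monomial has
a negative coefficient in $h(P_\sigma K_n^kX)$ for every $k\ge1$. So the branch
$\sigma_1,\dots,\sigma_t,\sigma,\mathrm{id},\mathrm{id},\dots$ does not close,
which is a contradiction.
\end{proof}

As an example, take $n=3$ and the weights $(1,2,1)$. KSDS terminates positively on
$f_Q$ for $Q=(2u-1)^2$, and it runs forever for $Q=(3u-1)^2$, because
$1/2\notin E$ and $1/3\in E$. It terminates positively on $f_Q$ for all squares $Q$
of irreducible rational polynomials of degree at least two exactly when $E$
contains no irrational algebraic number. Thus a base $4$ version of Mahler's
question on the Cantor set \cite{Mahler} already arises for ternary forms.

\section{Equations on a Cantor set and the main result}

Let $\CC=E-1/3$. This is the set of numbers $\sum_{i\ge1}\epsilon_i4^{-i}$ with
digits $\epsilon_i\in\{0,1\}$, and $\CC+\CC$ is the corresponding set with digits
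in $\{0,1,2\}$. Adding two elements of $\CC$ produces no carries. So for
$w,\kappa\in\CC$ we have $\kappa-w\in\CC$ exactly when each digit of $w$ is at
most the corresponding digit of $\kappa$. Also,
\begin{equation}\label{nothree}
\lfloor4^k\xi\rfloor\not\equiv3\pmod4\qquad(\xi\in\CC+\CC,\ k\ge0).
\end{equation}

A \emph{tile system} is a nonempty finite set of tiles with two lists of forbidden
ordered pairs, one horizontal and one vertical. A \emph{tiling} assigns a tile to
each cell of $\mathbb N^2$, so that no horizontally forbidden pair occupies cells
$(i,j),(i+1,j)$ and no vertically forbidden pair occupies cells $(i,j),(i,j+1)$.
We use Berger's theorem \cite{Berger}: from a Turing machine one can compute a
tile system that has a tiling if and only if the machine does not halt on the
blank tape. The theorem is usually stated for tilings of $\Z^2$, which is
equivalent by compactness.

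We shall represent the cell $(i,j)$ by a number $a_i+b_j$.

\begin{lemma}\label{independent}
There are positive integers $a_0,b_0$ such that the numbers $a_i=2^ia_0$ and
$b_j=2^jb_0$ have the following property. If two sums, each of at most two $a$'s
and at most two $b$'s, are equal, then their $a$-parts are equal and their
$b$-parts are equal.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of nonzero sums of at most four numbers $\pm2^i$,
$i\in\Z$. It suffices to find a rational number $b_0/a_0\in[1,2]$ that is not a
quotient $\xi/\zeta$ of elements of $\Sigma$.

By combining terms, we can write any $\xi\in\Sigma$ with distinct exponents. Every
term then has absolute value at most $8|\xi|$. In a quotient $\xi/\zeta\in[1,2]$
we may rescale by a power of $2$ so that $1\le|\zeta|\le2$. All terms of $\xi$ and
$\zeta$ then lie in the compact countable set $\{0\}\cup\{\pm2^i:i\le5\}$. Since
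$|\zeta|\ge1$, these quotients lie in a compact countable set too. Such a set
misses a subinterval of $[1,2]$.
\end{proof}

Fix $a_0,b_0$ once and for all, and define the formal power series
$$U=\sum_{i\ge0}T^{a_i},\qquad V=\sum_{j\ge0}T^{b_j},\qquad
\Omega=\sum_{k\ge1}T^k.$$
The sum $a_i+a_l$ determines the unordered pair $\{i,l\}$, and it equals some
$a_k$ only when $i=l=k-1$. Therefore
\begin{equation}\label{square}
T^{a_0}+U^2=U+2\sum_{i<l}T^{a_i+a_l},
\end{equation}
where all exponents on the right are distinct, and similarly for $V$. Modulo $2$
this is the classical quadratic equation for such a lacunary series. By
Lemma~\ref{independent}, the coefficients of $UV$ are $0$ or $1$.

Consider a tile system, and number its tiles $\tau=3,\dots,m$.

\begin{definition}
A \emph{code} is a tuple $(W_1,\dots,W_{2m})$ of power series in $T$ with
coefficients in $\{0,1\}$ and zero constant terms. We write
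$\overline W_i=W_{m+i}$. The code is \emph{sparse} if $W_1=U$, $W_2=V$,
$W_\tau\le UV$ coefficientwise for all tiles $\tau$, and $\overline W_i=W_i$ for
$1\le i\le m$.
\end{definition}

The \emph{tests} of a code are the following series:
\begin{itemize}
\item[(T1)] $2\Omega+W_i+\overline W_i$ for $1\le i\le m$;
\item[(T2)] $\epsilon\Omega+T^{a_0}+W_1^2+\overline W_1$ and
$\epsilon\Omega+T^{b_0}+W_2^2+\overline W_2$ for $\epsilon\in\{0,2\}$;
\item[(T3)] $2\Omega+2W_1W_2+\overline W_\tau$ for every tile $\tau$;
\item[(T4)] $\Omega+2W_1W_2+\sum_{\tau}\overline W_\tau$;
\item[(T5)] $2W_1W_\tau+\overline W_{\tau'}$ for every horizontally forbidden pair
$(\tau,\tau')$, and $2W_2W_\tau+\overline W_{\tau'}$ for every vertically
forbidden pair.
\end{itemize}
They are designed so that an error shows up as the coefficient $3$.

\begin{lemma}\label{tests}
The following statements hold.
\begin{enumerate}
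\item In a sparse code, all coefficients of the products $W_iW_j$ are at most $4$,
and no square $W_i^2$ has a coefficient $3$.
\item If there is a tiling, then there is a sparse code whose tests have all their
coefficients in $\{0,1,2,4,5\}$.
\item Let $N\ge1$. If a code agrees with a sparse code in degrees less than $N$,
and no test has coefficient $3$ in degree $N$, then it agrees with a sparse code
in degrees at most $N$.
\item If no test of some sparse code has a coefficient $3$, then there is a tiling.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By Lemma~\ref{independent}, an exponent of $W_iW_j$ determines the $a$'s and
$b$'s of which it is the sum. The $a$'s can be distributed between the two factors
in at most two ways, and so can the $b$'s. An odd coefficient of $W_i^2$ requires
a representation with two equal summands. In that case the distribution is unique,
and the coefficient is $1$.

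In the same way, the coefficients of $UW_\tau$ are at most $2$. Its coefficient in
degree $a_i+b_j$ is $0$ if $i=0$, and otherwise it equals the coefficient of
$W_\tau$ in degree $a_{i-1}+b_j$. The analogous statements hold for $VW_\tau$. We
use these facts in parts 2 and 4.

2. Take the sparse code in which $W_\tau$ is the sum of $T^{a_i+b_j}$ over the
cells that carry $\tau$. By \eqref{square} and the facts just noted, the
coefficients of (T1)--(T5) in positive degrees lie, respectively, in
$$\{2,4\},\qquad\{0,2,4\},\qquad\{2,4,5\},\qquad\{1,4\},\qquad\{0,1,2,4\}.$$

3. The coefficient of $T^N$ in a product $W_iW_j$ depends only on coefficients of
lower degree. So the coefficient of $T^N$ in $T^{a_0}+W_1^2+\overline W_1$ is at
most $3$, by \eqref{square}. The tests (T2) exclude $1$ and $3$, so it is even. By
\eqref{square} again, $\overline W_1$ agrees with $U$ in degree $N$. Similarly,
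$\overline W_2$ agrees with $V$. In the same degree, (T3) gives
$\overline W_\tau\le UV$, and (T1) gives $W_i=\overline W_i$.

4. By (T4), for each cell $(i,j)$ the monomial $T^{a_i+b_j}$ occurs in some
$W_\tau$. Place one such tile on the cell. A forbidden pair of neighbours would
give a coefficient $2+1=3$ in (T5).
\end{proof}

We now pack all the tests into one quadratic polynomial.

\begin{theorem}\label{cantor}
From a tile system one can compute $\kappa\in\Q$ and a quadratic polynomial
$F\in\Q[w]$ such that the equations
\begin{equation}\label{system}
w_1+w_2=\kappa,\qquad w_3+w_4=F(w_1)
\end{equation}
have a solution in $\CC^4$ if and only if there is a tiling. In every such
solution, $w_1$ is irrational.
\end{theorem}

\begin{proof}
List the tests as $\Phi_1,\dots,\Phi_H$. Each $\Phi_h$ is the sum of three parts.
The first is a rational series $R_h(T)$, independent of the code, with
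coefficients in $\{0,1,2,3\}$ and zero constant term. The second is a sum
$\sum_{k\in J_h}W_k$ with $|J_h|\le m$. The third, absent in (T1), is a product
term with indices $i_h\le j_h$, equal to $W_{i_h}^2$ if $i_h=j_h$ and to
$2W_{i_h}W_{j_h}$ otherwise. Note that $i_h,j_h\notin J_h$.

Put $o_h=5^{2m+1}h$ and $P=5^{2m+1}(H+1)$. To a code we attach the series
$$w(s)=\sum_{i=1}^{2m}s^{5^i}W_i(s^P).$$
Define
$$\mathcal F(s,w)=\sum_{h=1}^Hs^{o_h}\Big(R_h(s^P)+\sum_{k\in J_h}s^{-5^k}w
+s^{-5^{i_h}-5^{j_h}}w^2\Big),$$
omitting the last term for the tests (T1).

Substitute $w=w(s)$. In the $h$th bracket, the series $W_l(s^P)$ appear with the
shifts $5^l-5^k$, $k\in J_h$. The product term with indices $i\le j$ appears with
the shift $5^i+5^j-5^{i_h}-5^{j_h}$. The terms with shift zero, together with
$R_h(s^P)$, add up to $\Phi_h(s^P)$. The nonzero shifts are pairwise distinct.
Indeed, base $5$ expansions with digits in $\{-2,\dots,2\}$ are unique. A nonzero
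shift of the first kind has a negative digit at a position in $J_h$, and a shift
of the second kind does not. All shifts have absolute value less than
$2\cdot5^{2m}$, so different brackets do not interfere. Hence
\begin{equation}\label{tracks}
\mathcal F(s,w(s))=\sum_{o=1}^{P-1}s^o\Psi_o(s^P)=\sum_{k\ge1}\gamma_ks^k,
\end{equation}
where $\Psi_{o_h}=\Phi_h$, and every other $\Psi_o$ is one of $0$, $W_i$, $W_i^2$,
$2W_iW_j$. The $\gamma_k$ are nonnegative integers with at most linear growth.

Let $\rho\ge m+17$ be a power of $4$, and put
$$F(w)=\mathcal F(1/\rho,w),\qquad
\kappa=\sum_{i=1}^{2m}\rho^{-5^i}\Omega(\rho^{-P}).$$
Then $F\in\Q[w]$ and $\kappa\in\CC\cap\Q$. By the remark at the start of this
section, both $w_1$ and $\kappa-w_1$ lie in $\CC$ if and only if $w_1=w(1/\rho)$
for some code. For such $w_1$ we have $F(w_1)=\sum_k\gamma_k\rho^{-k}$.

Suppose that there is a tiling, and take the code from Lemma~\ref{tests}(2). By
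parts 1 and 2 of that lemma, every $\gamma_k$ lies in $\{0,1,2,4,5,6,8\}$. These
numbers are less than $\rho$ and have no digit $3$ in base $4$. So
$F(w_1)\in\CC+\CC$, and \eqref{system} has a solution.

Conversely, take a solution of \eqref{system} in $\CC^4$ and the code of $w_1$.
We have to rule out carries in $\sum_k\gamma_k\rho^{-k}$. We prove by induction on
$N\ge1$ that the code agrees with a sparse code in degrees less than $N$. This is
trivial for $N=1$. Assume it for $N$. The coefficient of $T^M$ in any product
$W_iW_j$ is then at most $4+2(M-N)_+$. Here the $4$ bounds the number of
representations of $M$ with both summands less than $N$, and there are at most
$2(M-N)_+$ others. So the coefficient of $T^M$ in any $\Psi_o$ is at most
$m+11+4(M-N)_+$.

Let $k=NP+o_h$. For $i\ge1$, the number $\gamma_{k+i}$ is zero or a coefficient of
degree at most $N+i$ of some $\Psi_o$. Hence $\gamma_{k+i}\le(m+15)i$, and
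$$0\le\sum_{i\ge1}\gamma_{k+i}\rho^{-i}\le\frac{(m+15)\rho}{(\rho-1)^2}<1.$$
It follows that $\lfloor\rho^kF(w_1)\rfloor\equiv\gamma_k\pmod4$. By
\eqref{nothree}, $\gamma_k\ne3$. But $\gamma_k$ is the coefficient of $T^N$ in
$\Phi_h$, so Lemma~\ref{tests}(3) completes the induction.

We have shown that the code is sparse and that no test has a coefficient $3$. By
Lemma~\ref{tests}(4), there is a tiling. Since the code is sparse, $w_1$ has
infinitely many nonzero digits, but only $O(\log^2N)$ of them among the first $N$.
So $w_1$ is irrational.
\end{proof}

Theorems \ref{criterion} and \ref{cantor} together give the main result.

\begin{theorem}\label{main}
Fix admissible rational weights with at least four heads, such as \eqref{weights},
and fix $d\ge14$. From a Turing machine one can compute a form
$f\in\Z[x_1,\dots,x_n]$ of degree $d$ with the following properties.
\begin{enumerate}
\item The form $f$ is nonnegative on $\R^n_+$ and positive in its interior.
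\item The form $f$ and all its descendants satisfy the majorization condition, and
every eventually periodic branch closes for $f$.
\item KSDS terminates positively on $f$ if the machine halts on the blank tape.
Otherwise KSDS runs forever.
\end{enumerate}
In particular, positive termination is undecidable for these weights and this
degree.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{cantor} to Berger's tile system for the machine, and put
$$Q=\big(u_1+u_2-\tfrac23-\kappa\big)^2+
\big(u_3+u_4-\tfrac23-F(u_1-\tfrac13)\big)^2.$$
Then $Q\ge0$ everywhere. Since $E=\CC+1/3$, the polynomial $Q$ has a zero in $E^4$
exactly when the machine does not halt, and it has no zero in $E^4\cap\Q^4$.

Form $f_Q$ as in \eqref{fQ}, with $(d_1,d_2,d_3,d_4)=(d-10,2,2,2)$. It has degree
$d$. The integers $\Gamma,\Lambda,a_0,b_0$ do not depend on the machine, so $f_Q$
can be computed from the machine. Let $f$ be a positive multiple of $f_Q$ with
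integer coefficients. Property~1 follows from \eqref{fQ}, because $Q\ge0$ and
$g_j\ge\Gamma\mu_j^2$ at every point. It rules out negative termination.
Properties 2 and 3 now follow from Theorem~\ref{criterion}.
\end{proof}

\begin{corollary}
Fix the weights and the degree as in Theorem~\ref{main}.
\begin{enumerate}
\item Consider any algorithm, not required to stop on every input, that rejects a
form only if KSDS does not terminate positively on it. Then it fails to reject
infinitely many forms that have properties 1 and 2 of Theorem~\ref{main} and on
which KSDS runs forever.
\item On the integral forms of degree $d$ for which KSDS terminates positively,
the number of rounds is not bounded by any computable function of the largest
absolute value of a coefficient.
\end{enumerate}
\end{corollary}

\begin{proof}
If only finitely many such forms were missed, we could list them in a table and
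run the algorithm in parallel with KSDS on all other inputs. If there were a
computable bound, we could run KSDS for that many rounds. By Theorem~\ref{main},
either procedure would decide the halting problem.
\end{proof}

\section{Conclusion}

The necessary condition of Xu and Yao holds for all weights. Theorem~\ref{main}
shows that it cannot be completed to a decidable necessary and sufficient
condition in the same generality. Any such criterion must restrict the weights or
the forms. We leave the following questions unanswered.
\begin{enumerate}
\item Is positive termination decidable for SDS or for NEWTSDS? Their weights have
no heads, so our construction does not apply.
\item Are there weights for which the problem is undecidable on positive definite
forms? The forms of Theorem~\ref{main} have zeros on the boundary of the orthant.
\item What are the least number of variables and the least degree for which
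undecidability occurs? We have shown that $n=12$ and $d=14$ suffice. By
Theorem~\ref{criterion}, a decision procedure for ternary forms of all degrees
with weights $(1,2,1)$ would already decide whether a rational polynomial has a
root in $E$.
\end{enumerate}

\begin{thebibliography}{99}
\footnotesize

\bibitem{Yang} L. Yang, Solving harder problems with lesser mathematics,
Proceedings of the 10th Asian Technology Conference in Mathematics, ATCM Inc.,
2005, 37--46.

\bibitem{YangYao} L. Yang, Y. Yao, Difference substitution matrices and decision
on nonnegativity of polynomials (in Chinese), Journal of Systems Science and
Mathematical Sciences, 2009, 29(9), 1169--1177.

\bibitem{Yao} Y. Yao, Successive difference substitution based on column
stochastic matrix and mechanical decision for positive semi-definite forms (in
Chinese), Sci. Sin. Math., 2010, 40(3), 251--264. See also arXiv:0904.4030.

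\bibitem{HouShao} X. Hou, J. Shao, Completeness of the WDS method in checking
positivity of integral forms, arXiv:0912.1649, 2009.

\bibitem{Sloth} C. Sloth, Nonnegative polynomial with no certificate of
nonnegativity in the simplicial Bernstein basis, arXiv:1710.05735, 2017.

\bibitem{CPR} M. Castle, V. Powers, B. Reznick, P\'olya's theorem with zeros,
J. Symbolic Comput., 2011, 46(9), 1039--1048.

\bibitem{XuYao} J. Xu, Y. Yao, The majorization order on monomials and termination
of the successive difference substitutions, arXiv preprint, September 2011.

\bibitem{Kahane} J.-P. Kahane, Sur l'exemple, donn\'e par M. de Rham, d'une
fonction continue sans d\'eriv\'ee, Enseign. Math., 1959, 5, 53--57.

\bibitem{AK} P. Allaart, K. Kawamura, The Takagi function: a survey,
arXiv:1110.1691, 2011.

\bibitem{Berger} R. Berger, The undecidability of the domino problem, Mem. Amer.
Math. Soc., 1966, 66.

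\bibitem{Dube} S. Dube, Undecidable problems in fractal geometry, Complex Systems,
1993, 7(6), 423--444.

\bibitem{JK} T. Jolivet, J. Kari, Undecidable properties of self-affine sets and
multi-tape automata, arXiv:1401.0705, 2014.

\bibitem{JM} J. P. Jones, Yu. V. Matijasevi\v c, Register machine proof of the
theorem on exponential Diophantine representation of enumerable sets, J. Symbolic
Logic, 1984, 49(3), 818--829.

\bibitem{MR} Yu. Matijasevi\v c, J. Robinson, Reduction of an arbitrary
Diophantine equation to one in 13 unknowns, Acta Arith., 1975, 27, 521--553.

\bibitem{Mahler} K. Mahler, Some suggestions for further research, Bull. Austral.
Math. Soc., 1984, 29, 101--108.

\end{thebibliography}

\end{document}
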